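# Matching Human Teams with Independent KL-Regularized Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a team loses when some of its human members are replaced by agents built from an imitation-learned model. If the model's excess log-loss is $k$ per game, playing the model can cost $\Theta(\sqrt k)$. We show that the cost falls to $O(m^{1/3}k)$ when each of the $m$ replacements runs piKL-SPARTA on its own, wrongly assuming that everyone else follows the model. The bound holds in every finite game with perfect recall. It does not depend on the horizon, the size of the game, or the number of humans who remain, and a variant attains it with two rollouts per move. We then show that the cube root is optimal among all search rules that act on the model's probabilities and action values. For one agent paired with one human, the bound gives the minimax-optimal rate $\log|\Pi|/n$ from $n$ recorded games and a model class $\Pi$.

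## 1 Introduction

An agent that joins a human team has to follow the team's conventions and play about as well as the person it replaces. Imitation learning (IL) supplies the conventions, but it tends to produce weak players. Jacob et al. (2022) address this with search that is regularized toward the IL policy. Their best Hanabi scores come from letting both players search independently. They describe this variant as theoretically unsound, since each searcher assumes that its partner follows the IL policy. The same assumption fails when the partner is a human.

In this paper, we ask how close such agents come to the strength of *the humans themselves*. Earlier guarantees compare a search policy with the policy it started from (Lerer et al., 2020; Sokota et al., 2024). They do not say whether search recovers the strength that imitation lost, or what happens alongside partners who differ from the model.

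In Section 3, we show that independent search squares the error of imitation. If the IL policy is at Hellinger distance $h$ from human play, imitation can lose an amount of order $h$. Replacing any $m$ humans by searchers loses only $O(m^{1/3}h^2)$.

In Section 4, we determine the worst-case loss of a team of $N$ searchers up to absolute constants, as a function of the team size, the imitation error and the regularization strength. The factor $N^{1/3}$ cannot be improved by changing the regularizer or the local update. If the searches may be coordinated arbitrarily, subject only to leaving equilibria unchanged, the optimal factor is $N^{1/4}$.

Appendix A contains all proofs.

## 2 Preliminaries

A **game** is a finite tree with chance moves, $N$ players, and a **return** $R\in[0,1]$ at each leaf. Simultaneous moves are represented as consecutive hidden moves. A player acts on the basis of an **information set** $I$, that is, an action-observation history. We assume **perfect recall**. In particular, no play visits $I$ twice, and all plays that reach $I$ pass through the same earlier information sets of its owner. Finite-horizon Dec-POMDPs such as Hanabi have this form after the total reward is rescaled.

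A **joint policy** $\pi$ gives a distribution $\pi(\cdot\mid I)$ at every information set. It induces a law $P_\pi$ on plays and a value $J(\pi)=\mathbb E_\pi R$. For a set $S$ of players, $(\pi_S,\mu_{-S})$ follows $\pi$ on $S$ and $\mu$ elsewhere.

The **human policy** $\mu$ is arbitrary. The **anchor policy** $\tau$ gives every legal action positive probability. We measure imitation error by

$$h^2=H^2(\mu,\tau):=\sum_{\omega}\Big(\sqrt{P_\mu(\omega)}-\sqrt{P_\tau(\omega)}\Big)^2\;\le\; D_{\rm KL}(P_\mu\,\|\,P_\tau).$$

The right-hand side is the anchor's excess log-loss per human game, which is the quantity that IL minimizes.

## 3 Mixed Human–AI Teams: Search Squares the Imitation Error

### 3.1 Background

Unless marked otherwise, probabilities and expectations are under $P_\tau$. Let $d(I)$ be the probability of visiting $I$, and define

$$Q(I,a)=\mathbb E[R\mid I,a],\qquad V(I)=\sum_a\tau(a\mid I)Q(I,a),\qquad A(I,a)=Q(I,a)-V(I).$$

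Thus both beliefs and rollouts assume that everyone follows the anchor. **piKL-SPARTA** (Jacob et al., 2022) plays

$$\pi(a\mid I)\;\propto\;\tau(a\mid I)\exp\{Q(I,a)/\lambda\}.\tag{1}$$

Fix a set $S$ of $m\ge1$ searchers, with information sets $\mathcal I_S$. We write

$$\langle f,g\rangle=\sum_{I\in\mathcal I_S}d(I)\sum_a\tau(a\mid I)f(I,a)g(I,a),\qquad \|f\|^2=\langle f,f\rangle,\qquad \sigma=\|A\|.$$

### 3.2 A Guarantee for Independent Search

**Theorem 1.** *(Searchers can stand in for humans) For every game, every $\mu$ and $\tau$, every set $S$ of $m$ players and every $\lambda\ge 3/4$, the policy (1) satisfies*

$$J(\pi_S,\mu_{-S})\;\ge\;J(\mu)-\big(200\lambda+57(\lambda m)^{1/3}\big)\,h^2 .$$

*It also stays close to the anchor over the whole game: $D_{\rm KL}\big(P_\tau\,\|\,P_{(\pi_S,\tau_{-S})}\big)\le 1/(4\lambda^2)$.*

The searchers need no knowledge of $h$ or of which other players are searching. Nothing is assumed about the aims of the remaining humans, who may be teammates or opponents. When everyone searches, $\mu$ can be any comparison policy, so independent search competes with every joint policy near the anchor, however that policy was planned.

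The proof compares two effects. Search gains about $\sigma^2/\lambda$ over the anchor. To first order, the humans are ahead of the anchor by at most about $\sigma h$. The difference is $O(\lambda h^2)$ whatever $\sigma$ is.

The difficulty is that this first-order estimate is false in general. A searcher's beliefs can be **diluted** by plays that the anchor produces and humans do not, and this hides the advantages that humans exploit. One rare mistake in the model can dilute the beliefs of all $m$ searchers at once. We charge $O(\lambda h^2/\theta)$ to information sets where human-like plays keep posterior probability at least $\theta$. Perfect recall lets us charge $O(h^2\sqrt{m\theta})$ to the rest. Balancing the two gives the cube root.

### 3.3 Approximate Values and Few Rollouts

In practice, $Q$ is replaced by an estimate $\hat Q\in[0,1]$, for example one based on a learned belief model. Let $\hat A(I,a)=\hat Q(I,a)-\sum_b\tau(b\mid I)\hat Q(I,b)$ and $\varepsilon=\|\hat A-A\|$.

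We also consider a cheaper rule, **two-rollout search**:

1. Draw two actions $a,a'$ independently from $\tau(\cdot\mid I)$.
2. For each, sample a history from the belief, take the action, and roll out the anchor. Call the returns $R$ and $R'$.
3. Play $a$ with probability $\frac12+\frac{R-R'}{2\lambda}$, and play $a'$ otherwise.

If $\hat Q$ denotes the mean rollout return, averaging over the draws shows that this rule plays exactly

$$\pi(a\mid I)=\tau(a\mid I)\big(1+\hat A(I,a)/\lambda\big).\tag{2}$$

With exact anchor beliefs, it has $\varepsilon=0$.

**Theorem 2.** *(Value errors are also squared) Let $\lambda\ge2$, and let $\pi$ be given by (2), or by (1) with $\hat Q$ in place of $Q$. Then*

$$J(\pi_S,\mu_{-S})\;\ge\;J(\mu)-\big(200\lambda+57(\lambda m)^{1/3}\big)h^2-\varepsilon^2/\lambda .$$

### 3.4 Learning from Finitely Many Games

**Corollary 1.** *Let $\Pi$ be a finite class of full-support joint policies containing $\mu$. Let $\tau\in\Pi$ maximize the likelihood of $n$ independent human games. With probability at least $1-\gamma$, piKL-SPARTA and two-rollout search, with $\lambda=2$ and $\varepsilon=0$, satisfy for all $S$*

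$$J(\mu)-J(\pi_S,\mu_{-S})=O\!\left(\frac{|S|^{1/3}\log(|\Pi|/\gamma)}{n}\right).$$

*Conversely, for every integer $1\le D\le 4n$ there are a two-player game and a class with $|\Pi|=2^D$ in which every algorithm for replacing one player has expected loss at least $D/(64n)$ for some $\mu\in\Pi$.*

The converse allows full knowledge of the game and unlimited computation. For a human–AI pair, neither improves the worst-case rate of two rollouts per move. By comparison, imitating a stochastic expert without access to rewards has minimax rate of order $n^{-1/2}$ (Foster et al., 2024).

## 4 Large Teams: The Price of Searching Alone

### 4.1 Background

We now replace all $N\ge2$ players. A **method** maps a game and an anchor to a joint policy $\pi$. For $0<k\le1$, its **worst-case loss** $\Delta(N,k)$ is the supremum of $J(\mu)-J(\pi)$ over all $N$-player games and all $\mu,\tau$ with $D_{\rm KL}(P_\mu\|P_\tau)\le k$.

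A method is **local** if $\pi(\cdot\mid I)=F\big(\tau(\cdot\mid I),Q(I,\cdot)\big)$ for a single function $F$, which may be tuned to $N$ and $k$. This covers both directions of KL regularization, other regularizers, greedy variants, and rules that deviate only when the advantage exceeds a threshold.

### 4.2 The Cube Root Is Optimal

**Theorem 3.** *(Tight loss of independent search) The following hold with absolute constants.*

*(a) For every $\lambda\ge3/4$, piKL-SPARTA has $\Delta(N,k)=\Theta\big(\min\{\sqrt k,\ (\lambda+(\lambda N)^{1/3})k\}\big)$.*

*(b) Every local method has $\Delta(N,k)=\Omega\big(\min\{\sqrt k,\ N^{1/3}k\}\big)$.*

In particular, piKL-SPARTA with $\lambda=1$ is optimal up to a constant among local methods, for all $N$ and $k$ at once.

Part (b) uses two games that look the same to each player. In the first, a small advantage is a large one that has been diluted, so the player must react strongly. In the second, the advantage really is small, and the team fails if everyone reacts strongly.

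### 4.3 Coordinated Search

Call a method **conservative** if it returns $\tau$ whenever $A\equiv0$, that is, whenever the anchor is already a Nash equilibrium. This includes iterating (1) any number of times, in any order, with beliefs updated in between.

**Theorem 4.** *(Coordination gives a fourth root) The least worst-case loss of a conservative method is $\Theta\big(\min\{\sqrt k,\ N^{1/4}k\}\big)$.*

The method attaining this bound is a centralized optimization, and we do not claim that it is efficient. Table 1 collects the results.

| Method | Worst-case loss against the human team |
|---|---|
| Everyone searches, without regularization | $\Theta(1)$ |
| Everyone plays the anchor | $\Theta(\sqrt k)$ |
| One fixed player runs (1), the rest play the anchor | $\Theta(\sqrt k)$ |
| Everyone runs (1) with $\lambda=1$; best local method | $\Theta(\min\{\sqrt k,N^{1/3}k\})$ |
| Best conservative method | $\Theta(\min\{\sqrt k,N^{1/4}k\})$ |

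*Table 1. Loss of $N$ agents whose anchor has excess log-loss at most $k$ per game.*

## 5 Related Work

### 5.1 Regularized Search and Policy Improvement

SPARTA (Lerer et al., 2020) improves on its blueprint when one player searches, or when players reproduce one another's searches. The closest earlier result is Theorem 3.3 of Sokota et al. (2024). It shows that applying (1) for all players improves on the anchor when the step size $1/\lambda$ is sufficiently small. Lemma 3 below makes this explicit: $\lambda\ge1/2$ suffices in every game. Cen et al. (2022) obtain a step size independent of $N$ in one-shot identical-interest games. These results do not compare the searchers with the unknown policy from which the anchor was learned.

Our bound on the gain from search starts from the logarithmic surrogate behind expectation-maximization methods (Baum and Eagon, 1967; Dayan and Hinton, 1997; Kumar and Zilberstein, 2010; Vaswani et al., 2022).

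### 5.2 Imitation and Coordination with Humans

Foster et al. (2024) analyze IL through the Hellinger distance between trajectory laws, and we follow their viewpoint. Tiapkin et al. (2024) and Zhou et al. (2026) prove benefits of regularization for learning from demonstrations in single-agent MDPs. Carroll et al. (2019) and Hu et al. (2022) build agents from human models and test them with people. Hu et al. use independent regularized search for both players and note that it lacks a guarantee.

Two further tools are borrowed. Lemma 2 is a form of the cut-and-paste and Pythagorean properties of Hellinger distance from communication complexity (Bar-Yossef et al., 2004). Telescoping and stopping a root likelihood ratio comes from the theory of Hellinger processes (Jacod and Shiryaev, 2003), and related arguments appear in Foster et al. (2024) and Liu et al. (2026). To our knowledge, the guarantee for mixed teams, the analysis of dilution, and the exponents $1/3$ and $1/4$ are new.

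## 6 Conclusion

We showed that independent KL-regularized search removes the first-order cost of imitation, both in self-play and alongside humans. The remaining cost grows as the cube root of the number of searchers, and no local method does better.

The guarantee is informative only when the imitation error per game is small, and we have not optimized its constants. In Hanabi points, Theorem 1 requires $\lambda\ge18.75$. This includes $\lambda=20$, where Jacob et al. (2022) report their best prediction accuracy on the full test set. It does not include the smaller values that give their best scores, or their greedy variant. Some lower limit on $\lambda$ is necessary (Appendix A.5), so explaining those scores will require assumptions about the game.

## A Proofs

Delete chance moves of probability zero, and pad all plays to $T$ steps. Write $(I_t,a_t)$ for the information set and action at step $t$. Functions defined on $\mathcal I_S$ contribute zero at all other steps. Put $\eta=1/\lambda$ and define the root likelihood ratios

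$$X=\sqrt{\frac{P_{(\pi_S,\tau_{-S})}}{P_\tau}},\qquad Y=\sqrt{\frac{P_{(\mu_S,\tau_{-S})}}{P_\tau}},\qquad W=\sqrt{\frac{P_{(\tau_S,\mu_{-S})}}{P_\tau}} .$$

The probability of a play factors over the players. Hence $P_\mu/P_\tau=Y^2W^2$ and $P_{(\pi_S,\mu_{-S})}/P_\tau=X^2W^2$. Each likelihood ratio has mean one, so $h^2=\mathbb E(YW-1)^2=2-2\mathbb E[YW]$.

### A.1 Known results

**Lemma 1.** *For any function $f(I,a)$ on $\mathcal I_S$, the sum $G=\sum_t f(I_t,a_t)$ satisfies $\mathbb EG=\langle 1,f\rangle$ and $\mathbb E[RG]=\langle Q,f\rangle$. If $f(I,\cdot)$ has mean zero under $\tau(\cdot\mid I)$ for every $I$, then $\mathbb EG^2=\|f\|^2$ and $\mathbb E[RG]=\langle A,f\rangle$. Moreover, $\sigma\le1/2$.*

*Proof.* The pair $(I,a)$ occurs at most once in a play, with probability $d(I)\tau(a\mid I)$. This gives the first two identities. If $f$ is centered, the summands are martingale differences and $\langle V,f\rangle=0$, which gives the next two. Taking $f=A$ yields $\sigma^2=\mathbb E[(R-\frac12)G]\le\sigma/2$. ∎

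**Lemma 2.** *We have $\mathbb E(Y-1)^2\le2h^2$, $\ \mathbb E(W-1)^2\le 2h^2$, and $\mathbb E[R(Y^2-1)(W^2-1)]\le h^2$.*

*Proof.* We have $2YW\le Y+YW^2$, and $\mathbb E[YW\cdot W]\le1$ by Cauchy–Schwarz. So $\mathbb EY\ge 1-h^2$, and $\mathbb E(Y-1)^2=2-2\mathbb EY\le2h^2$. The bound for $W$ is symmetric. The last claim follows from

$$(Y^2-1)(W^2-1)=(YW-1)^2-(Y-W)^2\le (YW-1)^2. \qquad ∎$$

We also use $|J(\mu)-J(\tau)|\le h$, and the inequality $\log(1+z)\ge z-z^2$ for $z\ge-1/2$.

### A.2 Bounding the gain from search

**Lemma 3.** *Let $\pi$ be given by (1). If $\lambda\ge1/2$, then*

$$J(\pi_S,\tau_{-S})-J(\tau)\ \ge\ \mathbb E[R\log X^2]\ \ge\ (\eta-\eta^2/2)\,\sigma^2\ \ge\ 0 .$$

*If $\lambda\ge3/4$, then*

$$\mathbb E[R\log X^2]\ge\eta\sigma^2/3,\qquad \mathbb E(X-1)^2\le-\mathbb E\log X^2\le\eta^2\sigma^2.\tag{3}$$

*Proof.* Fix $I$, and let $s^2=\sum_a\tau(a\mid I)A(I,a)^2$. We have $\log(\pi/\tau)=\eta A-\log Z$, where $Z=\sum_a\tau(a\mid I) e^{\eta A(I,a)}\ge1$.

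The function $\varphi(z)=2(e^z-1-z)/z^2$ is increasing on $\mathbb R$. Comparing power series gives $\varphi(z)\le(1-z/3)^{-1}$ for $0\le z<3$. Since $A\le1-V$,

$$\log Z\le Z-1\le\frac{\eta^2s^2/2}{1-\eta(1-V)/3}.\tag{4}$$

For $\eta\le2$, the denominator is positive and at least $V$. Therefore

$$\sum_a\tau(a\mid I)Q(I,a)\log\frac{\pi(a\mid I)}{\tau(a\mid I)}=\eta s^2-V\log Z\ge(\eta-\eta^2/2)s^2 .$$

Lemma 1 and the inequality $X^2-1\ge\log X^2$ give the first claim.

For $\eta\le4/3$, we have $\eta-\eta^2/2\ge\eta/3$, and the denominator in (4) is at least $1/2$. Thus $-\mathbb E\log X^2=\sum_Id(I)\log Z(I)\le\eta^2\sigma^2$. Finally, $\mathbb E(X-1)^2=2\mathbb E(1-X)\le-\mathbb E\log X^2$. ∎

### A.3 Bounding the humans' lead over the anchor

**Lemma 4.** *Let $\rho^2=\mathbb E(Y-1)^2$. For every $\theta\in(0,1/2]$,*

$$J(\mu_S,\tau_{-S})-J(\tau)\le\frac{3\sigma\rho}{\sqrt\theta}+\Big(\frac{11}{\sqrt\theta}+8\sqrt{m\theta}\Big)\rho^2 .$$

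*Proof.* On $\mathcal I_S$, define

$$r(I,a)=\sqrt{\frac{\mu(a\mid I)}{\tau(a\mid I)}},\qquad b(I)=\sum_a\tau(a\mid I)r(I,a)\le1,\qquad \xi=r-b .$$

The variance of $\xi(I,\cdot)$ under $\tau$ is $v(I)=1-b(I)^2\le2(1-b(I))$. Write $r_t,b_t,\xi_t,v_t$ for these quantities at step $t$, with $r_t=b_t=1$ at steps that do not belong to $S$.

Let $Y_t=r_1\cdots r_t$, so that $Y_T=Y$. Then $Y_t^2$ is a martingale. The conditional mean of $Y_t$ given the first $t-1$ steps is $b_tY_{t-1}$, so $Y_t$ is a supermartingale. Telescoping gives

$$\sum_t\mathbb E[Y_{t-1}v_t]\le2\sum_t(\mathbb EY_{t-1}-\mathbb EY_t)=\rho^2.\tag{5}$$

*Step 1: stop when play ceases to look human.* Let $\zeta$ be the first $t$ with $Y_t<1/2$, or $\infty$ if there is none. Let $B=\{\zeta<\infty\}$. By optional stopping,

$$\mathbb E(Y_{\zeta\wedge T}-1)^2=2-2\mathbb EY_{\zeta\wedge T}\le 2-2\mathbb EY=\rho^2 .$$

Let $d^+(I)$ be the probability that $I$ is visited at a step $t\le\zeta$. At such a step, $Y_{t-1}\ge1/2$. The last display and (5) therefore give

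$$P_\tau(B)\le4\rho^2,\qquad\sum_{I\in\mathcal I_S}d^+(I)v(I)\le2\rho^2.\tag{6}$$

Call $I\in\mathcal I_S$ *diluted* if $d^+(I)<\theta d(I)$.

*Step 2: undiluted information sets.* Let $g=\xi$ on undiluted sets and $g=0$ on diluted ones. Put $G=\sum_tg(I_t,a_t)$. By (6), $\|g\|^2\le2\rho^2/\theta$. Lemma 1 and Cauchy–Schwarz give

$$\mathbb E[RG]\le\frac{\sqrt2\,\sigma\rho}{\sqrt\theta},\qquad\mathbb E\big[|G|\mathbf 1_B\big]\le\frac{2\sqrt2\,\rho^2}{\sqrt\theta}.\tag{7}$$

*Step 3: diluted information sets.* Let $M=\sum_{t\le\zeta\wedge T}\mathbf 1\{I_t\text{ is diluted}\}\,\xi_t$. Both $I_t$ and the event $\{t\le\zeta\}$ are determined by the first $t-1$ steps. So $M$ is a sum of martingale differences, and $\mathbb EM^2\le2\rho^2$ by (6).

For $i\in S$, let $\mathcal M_i$ consist of the diluted information sets of player $i$ that are preceded by no other diluted set of that player. By perfect recall, this is well defined and no play visits two members of $\mathcal M_i$. If $M\ne0$, then some member of some $\mathcal M_i$ is visited at a step $t\le\zeta$.

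Since $\theta\le1/2$, every diluted $I$ satisfies $d^+(I)\le2\theta\,(d(I)-d^+(I))$. The difference on the right is the probability of visiting $I$ after $\zeta$. For fixed $i$ and $I\in\mathcal M_i$, these events are disjoint subsets of $B$. Hence

$$P_\tau(M\neq0)\le\sum_{i\in S}\sum_{I\in\mathcal M_i}d^+(I)\le2m\theta\,P_\tau(B)\le8m\theta\rho^2 .$$

By Cauchy–Schwarz,

$$\mathbb E|M|\le4\sqrt{m\theta}\,\rho^2.\tag{8}$$

*Step 4: combine.* Outside $B$, we have $Y\ge1/2$ and

$$\log Y\le\sum_t(r_t-1)\le\sum_t\xi_t=G+M .$$

So $Y-1\le G+M+(Y-1)^2$ there, which gives $Y^2-1\le2(G+M)+3(Y-1)^2$. On $B$, we use $Y^2-1\le1+2(Y-1)^2$. Since $0\le R\le1$, on every play

$$R(Y^2-1)\le2RG+2|G|\mathbf 1_B+2|M|+3(Y-1)^2+\mathbf 1_B .$$

Taking expectations and applying (6)–(8),

$$J(\mu_S,\tau_{-S})-J(\tau)\le\frac{2\sqrt2\,\sigma\rho}{\sqrt\theta}+\Big(\frac{4\sqrt2}{\sqrt\theta}+8\sqrt{m\theta}+7\Big)\rho^2 .$$

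The statement follows because $7\le5/\sqrt\theta$. ∎

### A.4 Completing the analysis

**Proof of Theorem 1.** The KL bound follows from (3) and $\sigma\le1/2$. For the main bound, write

$$J(\mu)-J(\pi_S,\mu_{-S})=\mathbb E[RW^2(Y^2-1)]-\mathbb E[RW^2(X^2-1)].$$

By Lemma 2, the first term is at most $\mathbb E[R(Y^2-1)]+h^2$, and $\rho^2\le2h^2$. Lemma 4 then gives

$$\mathbb E[RW^2(Y^2-1)]\le\frac{3\sqrt2\,\sigma h}{\sqrt\theta}+\Big(\frac{22}{\sqrt\theta}+16\sqrt{m\theta}+1\Big)h^2.\tag{9}$$

For the second term, use $X^2-1\ge2(X-1)\ge\log X^2$ and $X-1\ge-1$:

$$\begin{aligned}W^2(X^2-1)&\ge2(X-1)+4(X-1)(W-1)+2(X-1)(W-1)^2\\&\ge\log X^2-4|X-1|\,|W-1|-2(W-1)^2 .\end{aligned}$$

Multiply by $R$ and take expectations. By (3), Lemma 2 and Cauchy–Schwarz,

$$\mathbb E[RW^2(X^2-1)]\ge\frac{\eta\sigma^2}{3}-4\sqrt2\,\eta\sigma h-4h^2.\tag{10}$$

Since $\eta\le4/3$ and $\theta\le1/2$, we have

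$$\frac{3\sqrt2}{\sqrt\theta}+4\sqrt2\,\eta\le\frac{10}{\sqrt\theta},\qquad\frac{10\sigma h}{\sqrt\theta}-\frac{\eta\sigma^2}{3}\le\frac{75\lambda h^2}{\theta},\qquad\frac{22}{\sqrt\theta}+5\le\frac{25\lambda}{\theta}.$$

Subtracting (10) from (9) therefore bounds the loss by $\big(100\lambda/\theta+16\sqrt{m\theta}\big)h^2$.

Choose $\theta=\min\{1/2,\ 4(\lambda^2/m)^{1/3}\}$. Then $100\lambda/\theta\le200\lambda+25(\lambda m)^{1/3}$ and $16\sqrt{m\theta}\le32(\lambda m)^{1/3}$. ∎

**Proof of Theorem 2.** For rule (2), $\log(\pi/\tau)\ge\eta\hat A-\eta^2\hat A^2$, because $\eta\hat A\ge-1/2$. For rule (1), $\log(\pi/\tau)=\eta\hat A-\log\hat Z$, and (4) applied to $\hat Q$ gives $0\le\log\hat Z\le\eta^2\sum_a\tau\hat A^2$.

We have $2\langle A,\hat A\rangle=\sigma^2+\|\hat A\|^2-\varepsilon^2$ and $\eta\le1/2$. So for either rule, Lemma 1 gives

$$\mathbb E[R\log X^2]\ge\eta\langle A,\hat A\rangle-\eta^2\|\hat A\|^2\ge\frac\eta2(\sigma^2-\varepsilon^2),\qquad-\mathbb E\log X^2\le\eta^2(\sigma+\varepsilon)^2 .$$

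Using these in place of (3) lowers the right side of (10) by at most

$$\eta\varepsilon^2/2+4\sqrt2\,\eta\varepsilon h\le\eta\varepsilon^2+8h^2 .$$

The term $8h^2$ is absorbed, since $22/\sqrt\theta+13\le25\lambda/\theta$ for $\lambda\ge2$. The rest of the proof is unchanged. ∎

**Proof of Corollary 1.** Fix $\nu\in\Pi$. Markov's inequality for the root likelihood ratio shows that the likelihood of $\nu$ is at least that of $\mu$ with probability at most $(1-H^2(\mu,\nu)/2)^n$. By the usual union bound, $h^2\le2\log(|\Pi|/\gamma)/n$ with probability at least $1-\gamma$. Now apply Theorem 2.

For the converse, chance publicly selects one of $D$ contexts, each with probability $1/(4n)$. With the remaining probability, the game ends with return $0$. In a context, the two players simultaneously choose signs and receive $1$ if they agree and $0$ otherwise. For $z\in\{\pm1\}^D$, the policy $\mu^z$ has each player choose $z_c$ in context $c$ with probability $3/4$. Humans thus earn $5/8$ in each context.

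Draw $z$ uniformly. Context $c$ appears in the data with probability at most $1/4$, and then the replacement earns at most $3/4$ there. Otherwise $z_c$ remains uniform given the data, and the replacement earns $1/2$ on average. Its expected return in each context is therefore at most $9/16$. The average loss is at least $\frac{D}{4n}\cdot\frac1{16}$. ∎

### A.5 Lower bounds

Below, players with no stated role make no decisions. Actions are signs and the anchor is uniform, unless stated otherwise. A random sign with mean $\delta$ has KL divergence at most $\delta^2$ from a uniform one.

If $U$ is a sum of $L$ independent uniform signs $a_j$, then

$$\mathbb E|U|\ge\sqrt{L/3},\qquad\mathbb E[\operatorname{sign}U\mid a_j=a]=a\,\mathbb E|U|/L.\tag{11}$$

The first claim follows from Hölder's inequality and $\mathbb EU^4\le3L^2$. The second follows by symmetry, with $\operatorname{sign}0=0$.

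**Lemma 5.** *Fix a local method and $\Lambda>0$. If $\Delta(N,k)\ge\sqrt k/16$ whenever $4/\Lambda^2\le k\le1$, then $\Delta(N,k)\ge\min\{\sqrt k,\Lambda k\}/32$ for all $k\in(0,1]$. The same holds for a conservative method, with $\Delta$ restricted to instances in which $A\equiv0$.*

*Proof.* Suppose that $\Lambda\ge2$ and $k<k_0:=4/\Lambda^2$. Precede any instance for $k_0$ by a public chance move that ends the game with probability $1-k/k_0$. This leaves $Q$ unchanged, and it multiplies both the divergence and the loss by $k/k_0$. So $\Delta(N,k)\ge(k/k_0)\sqrt{k_0}/16=\Lambda k/32$.

Suppose that $\Lambda<2$. Let two players move simultaneously, with $R=\mathbf 1\{a_1\ne a_2\}$. Both see $Q\equiv1/2$, so the method gives them the same distribution and earns at most $1/2$. Humans with means $\sqrt{k/2}$ and $-\sqrt{k/2}$ have divergence at most $k$ and earn $1/2+k/4$. So $\Delta(N,k)\ge k/4\ge\Lambda k/8$. ∎

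**The dilution game.** Let $\ell=N-1$, $\delta=\sqrt k/2$ and $p=\delta^2$. There are $\ell$ responders and a dispatcher, who secretly chooses *one* or *all*.

- After *one*, a uniformly random responder is called. She chooses a sign $a$, and $R=(1+a)/2$.
- After *all*, every responder is called and chooses a sign, and $R=1/2$.

A called responder observes only that she has been called. The anchor chooses *all* with probability $p$. The human dispatcher never does, and human responders have mean $\delta$. Then

$$D_{\rm KL}(P_\mu\|P_\tau)\le\log\frac1{1-\delta^2}+\delta^2\le3\delta^2\le k,\qquad J(\mu)=\frac{1+\delta}2 .$$

Each responder sees

$$Q(a)=\frac{1+wa}2,\qquad w=\frac{1-p}{1-p+\ell p}\le\min\Big\{1,\frac1{\ell\delta^2}\Big\}.\tag{12}$$

Let $x$ be the mean action that a local method returns on this input. Whatever the dispatcher does, the team earns at most $(1+\max\{x,0\})/2$. Hence

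$$x\le\delta/2\quad\Longrightarrow\quad\Delta(N,k)\ge\delta/4=\sqrt k/8.\tag{13}$$

**Proof of Theorem 3(a).** The upper bound follows from Theorem 1 and from $J(\pi)\ge J(\tau)\ge J(\mu)-\sqrt k$, which uses Lemma 3.

For the lower bound, piKL-SPARTA has $x=\tanh(w/(2\lambda))\le w/(2\lambda)$. Put $\Lambda=\max\{\lambda,(\lambda\ell)^{1/3}\}$. If $k\ge4/\Lambda^2$, then $\delta\ge1/\Lambda$, and (12) gives $x\le\delta/2$. Apply (13) and Lemma 5. ∎

**Proof of Theorem 3(b).** We check the hypothesis of Lemma 5 with $\Lambda=\ell^{1/3}/5$. If $k\ge4/\Lambda^2$, then $\ell\delta^3\ge125$, so $w\le\delta/125$. By (13), we may assume that $x>\delta/2$.

Let $L=\lceil64/\delta^2\rceil$, so that $L\le65/\delta^2\le\ell$. Consider a second game, with $\mu=\tau$, in which $L$ players simultaneously choose signs with sum $U$. The return is

$$R=\frac12+\frac14\Big(\mathbf 1\{|U|\le2\sqrt L\}-q\Big)+\beta\operatorname{sign}U,\qquad q=P_\tau\big(|U|\le2\sqrt L\big),\qquad\beta=\frac{wL}{2\,\mathbb E|U|}.$$

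Chebyshev's inequality gives $q\ge3/4$. By (11), $\beta\le w\sqrt{3L}/2\le\sqrt{195}/250<1/16$. So $R\in[0,1]$ and $J(\mu)=1/2$.

By symmetry, conditioning on one sign does not change the probability $q$. Together with (11), this shows that every player sees $Q(a)=(1+wa)/2$, exactly as in (12). The method therefore plays independent signs of mean $x$.

Under this policy, $U$ has mean $Lx>4\sqrt L$ and variance at most $L$. So $|U|\le2\sqrt L$ has probability at most $1/4$, and the team earns at most $\frac12-\frac18+\frac1{16}$. The loss is at least $1/16\ge\sqrt k/16$. ∎

**The first three rows of Table 1.** If some player follows the anchor, let that player alone choose a sign, with $R=(1+a)/2$ and human mean $\sqrt k$. The loss is $\sqrt k/2$. The matching upper bound follows from $J(\mu)-J(\tau)\le\sqrt k$ and, for one searcher with $\lambda\ge1/2$, from Lemma 3.

For the first row, take $R=\mathbf 1\{a_1\ne a_2\}$, and let $\mu=\tau$ give both players a small mean $y>0$. Then $Q(a)=(1-ay)/2$. Unregularized search makes both players choose $-1$, so the value falls from $(1-y^2)/2$ to $0$.

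In the same game, (1) changes each mean to $(1-\frac1{2\lambda})y+O(y^3)$. For $\lambda<1/4$ and small $y$, this lowers the value even though $h=0$. So no bound proportional to $h^2$ holds for such $\lambda$.

### A.6 Proof of Theorem 4

*Upper bound.* Return a maximizer of $J(\pi)-22N^{1/4}H^2(\pi,\tau)$, preferring $\tau$ in case of a tie. A maximizer exists by compactness.

If $A\equiv0$, apply Lemma 4 to all $N$ players with $\sigma=0$ and $\theta=1/(2\sqrt N)$. It gives $J(\nu)-J(\tau)\le22N^{1/4}H^2(\nu,\tau)$ for every joint policy $\nu$. So the method is conservative.

Comparing the maximizer with $\mu$ and with $\tau$ gives

$$J(\pi)\ge\max\big\{J(\mu)-22N^{1/4}k,\ J(\tau)\big\}\ge J(\mu)-\min\big\{22N^{1/4}k,\ \sqrt k\big\}.$$

*Lower bound.* Put $\Lambda=(\ell/3)^{1/4}$ and suppose that $4/\Lambda^2\le k\le1$, so that $p\ge\sqrt{3/\ell}$. In the dilution game, change the return after *all* to

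$$R=\frac12-\beta'\operatorname{sign}U,\qquad\beta'=\frac{1-p}{2p\,\mathbb E|U|},$$

where $U$ is the sum of the $\ell$ signs. By (11), $\beta'\le1/2$, so $R\in[0,1]$.

Both of the dispatcher's actions have value $1/2$. A responder's advantage is proportional to

$$\frac{1-p}{2\ell}-\frac{p\,\beta'\,\mathbb E|U|}{\ell}=0 .$$

Thus $A\equiv0$, and a conservative method earns $1/2$. The humans still earn $(1+\delta)/2$, so the loss is $\sqrt k/4$. Lemma 5 completes the proof. ∎
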